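\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\newcommand{\bin}{\{0,1\}}
\newcommand{\Enc}{\mathsf{Enc}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calS}{\mathcal{S}}

\begin{document}

\title{Error Correction by Prediction:\\ The Black-Box Capacity of Split-State Additive Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A distribution with efficiently computable next-bit probabilities can be efficiently compressed to its entropy. We ask at what rate it can be efficiently \emph{corrected} when it is added to a codeword as an error. Suppose that the $n$-bit error consists of $t$ independent parts of equal length, and that the code is a pair of polynomial-size circuits chosen for the distribution. For entropy $hn$ and $t\sim c\log n$, with $h\in(0,1)$ and $c>0$ constant, the best rate that can be guaranteed in a black-box way is
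\[ 1-\max\{\rho\in[h,1] : c\,D(\rho\|h)\le 1\}, \]
where $D$ is the binary relative entropy. That is, linear codes achieve every smaller rate relative to every oracle, and relative to a random oracle, every larger rate fails on some flat distribution, even with nonlinear and unbounded encoders. In this sense, a positive rate needs about $\log n/\log(1/h)$ parts, and the Shannon rate $1-h$ needs $\omega(\log n)$ parts. In the same sense, we determine the exponent of the best error probability, and show that for entropy $n^\alpha$ and constant $t$ the best rate is $\max\{0,1-\lceil\alpha/(1-\alpha)\rceil/t\}$.
\end{abstract}

\section{Introduction}

An additive channel draws an error $z\in\bin^n$ from a distribution $Z$ and adds it to the codeword. If $Z$ is flat and has entropy $m$, the best coding rate is about $1-m/n$, however many bits are flipped. Yasunaga~\cite{Yas15} asked which structural properties of $Z$ let \emph{efficient} schemes reach this rate. Efficient samplability is not enough, because $Z$ may be pseudorandom. He also gave an oracle result against distributions with a membership test. Among the structures he proposed for further study are \emph{split-state} errors, which consist of independently sampled parts.

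Splitting is not enough either, since long parts may again be pseudorandom. So let us strengthen the membership test to a \emph{predictor}, which gives the exact distribution of the next bit after any prefix. A predictor suffices for sampling, for testing membership, and, by arithmetic coding, for optimal compression. The difficulty for a decoder is that it must know a prefix of the error before it can use the predictor. Once it meets a stretch that it cannot recover, the rest of that part is of no use to it until the other parts resolve the stretch. This leads to our question:
\begin{quote}
\emph{How many independent parts does a predictable error need in order to be correctable, and what rate does a given number of parts allow?}
\end{quote}
We give an exact answer for schemes that use the predictor as a black box.

\subsection{The Setting}

The error is $Z=(Z_1,\dots,Z_t)$, where the $Z_j$ are independent strings of length $n/t$, each with an efficient predictor. The parts need not be identically distributed, and nothing is assumed about the dependence inside a part. As in~\cite{Yas15}, the entropy of $Z$ is bounded, its weight is not, and the code may depend on $Z$. Efficient means computable by polynomial-size circuits.

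Our positive results need no assumption and hold relative to every oracle. Our negative results hold relative to a random oracle. When the two meet at a rate, we call it the \emph{black-box capacity}. Some source of hardness is needed for the negative results: if one-way functions do not exist, flat samplable errors are efficiently correctable at the Shannon rate~\cite[Corollary~2]{Yas15}.

\subsection{Main Results}

Throughout, $h,\alpha,R\in(0,1)$ and $c>0$ are constants. Table~\ref{tb:result} lists the capacities.

\paragraph{Errors of linear entropy.}
For entropy $hn$ and $t\sim c\log n$ parts, the black-box capacity is
\begin{equation}\label{eq:cap}
R^*(h,c)=1-\max\{\rho\in[h,1] : c\,D(\rho\|h)\le1\}.
\end{equation}
It is zero exactly when $c\le 1/\log(1/h)$. It is below $1-h$ for every $c$, and the gap is asymptotic to $\sqrt{2\ln 2\cdot h(1-h)/c}$ as $c\to\infty$. For example, with entropy $n/2$ and $2\log n$ parts, the Shannon rate is $0.5$ and the black-box capacity is about $0.11$.

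\paragraph{The error probability.}
At a rate $R<R^*(h,c)$, the best error probability that efficient black-box schemes can guarantee is $n^{-E}$, up to a factor $n^{\delta}$ for any $\delta>0$, where $E=c\,D(1-R\|h)-1$. In particular it is not negligible. At a rate above $R^*(h,c)$, it tends to one.

\paragraph{Errors of low entropy.}
For entropy $n^\alpha$ the Shannon rate tends to $1$. With a constant number $t$ of parts, efficient black-box schemes lose exactly $\min\{t,\lceil\alpha/(1-\alpha)\rceil\}$ parts' worth of rate. The case $t=1$ gives, relative to a random oracle, a flat error that is efficiently compressible to $n^\alpha+O(1)$ bits and is not efficiently correctable at any constant rate.

\begin{table}[t]
\centering
\caption{Black-box capacity for predictable errors with $t$ independent parts}\label{tb:result}
\smallskip
\begin{tabular}{llll}
\hline\hline
\textbf{Entropy} & \textbf{Parts} & \textbf{Capacity} & \textbf{References}\\ \hline
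$n^\alpha$ & constant & $\max\{0,\,1-\lceil\alpha/(1-\alpha)\rceil/t\}$ & Theorems~\ref{thm:few} and~\ref{thm:poslow}\\
$hn$ & $o(\log n)$ & $0$ & Theorem~\ref{thm:few}\\
$hn$ & $\sim c\log n$ & $R^*(h,c)$ & Theorems~\ref{thm:neg} and~\ref{thm:pos}\\
$hn$ & $\omega(\log n)$ & $1-h$ & Corollary~\ref{cor:cap}\\
\hline\hline
\end{tabular}
\end{table}

\subsection{Related Work}

The closest negative result is~\cite[Theorem~1]{Yas15}, which builds on Wee's work on incompressible sources~\cite{Wee04}. It allows entropy as small as $\omega(\log n)$, but it concerns zero-error decoding, bounded encoders, and distributions that have only a membership test. Meyer et al.~\cite{MRR26} separate computational from unbounded quantum capacity by using pseudorandom noise. Our hard distributions are neither pseudorandom nor hard to compress.

The closest positive result is due to Guruswami, Nakkiran, and Sudan~\cite{GNS19}. They arrange a rapidly mixing hidden Markov error in $\sqrt n$ nearly independent rows, and decode it column by column from conditional probabilities. Our codes take this layout from them. Their polar column codes give a much faster decoder than ours, whose polynomial has a degree that depends on the gap to capacity. Bauwens and Zimand~\cite{BZ20} give efficient codes for errors acting independently on short blocks. Both works use polynomially many parts, where independence is plentiful and the Shannon rate is reached. Coding across parallel sequential decoders goes back to Falconer~\cite{Fal67}, and Jacobs and Berlekamp~\cite{JB67} showed that bursts of noise limit sequential decoding. The main contribution here is a matching converse for \emph{all} codes and \emph{all} polynomial-size decoders.

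Mazor, Morgan, and Pass~\cite{MMP26} show that next-token prediction is equivalent to order-preserving compression. The kernel of a linear compressor is a code, so our results imply that, relative to a random oracle, order-preserving compression does not yield linear compression.

Two ideas in our proofs come from elsewhere. We remove the dependence of the code on the oracle by presampling and salting~\cite{Unr07,CDGS18}. We also apply hypercontractivity to the event that a given witness is selected, as Lovett, Wu, and Zhang~\cite{LWZ20} do for decision lists.

\subsection{Organization}

Section~\ref{sec:pre} gives definitions and four known tools. Section~\ref{sec:chain} constructs the hard errors and reduces decoding to a question about random subsets of a grid. Section~\ref{sec:few} answers that question and derives the negative results. The codes are in Section~\ref{sec:pos}.

\section{Preliminaries}\label{sec:pre}

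Logarithms are to base $2$, and entropy means Shannon entropy. A distribution is \emph{flat} if it is uniform on its support. The length $n$ ranges over an infinite set on which $t=t(n)$ divides $n$, and is assumed to be large. A quantity is \emph{negligible} if it is $n^{-\omega(1)}$. We write
\[ D(\rho\|h)=\rho\log\frac{\rho}{h}+(1-\rho)\log\frac{1-\rho}{1-h}, \]
and let $D_+(\rho\|h)$ be $D(\rho\|h)$ for $\rho\ge h$ and $0$ otherwise. Given a finite set $\Omega$, the random subset $X_p$ contains each element independently with probability $p$.

\begin{definition}
A scheme $\Enc:\bin^k\to\bin^n$, $\Dec:\bin^n\to\bin^k$ has \emph{rate} $k/n$. Its \emph{error probability} on $Z$ is $\max_x\Pr_{z\sim Z}[\Dec(\Enc(x)+z)\ne x]$.
\end{definition}

\begin{definition}
A distribution $Z=(Z_1,\dots,Z_t)$ over $\bin^n$ is \emph{$t$-split} if the $Z_j\in\bin^{n/t}$ are independent. It is \emph{predictable} if a polynomial-size circuit, given $j$ and a string $u$, outputs $\Pr[Z_j\text{ begins with }u]$ as a rational number.
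\end{definition}

Next-bit probabilities are ratios of these numbers. Hence a predictable distribution has a membership test and can be sampled with exponentially small statistical error.

\begin{fact}[Hoeffding~\cite{Hoe63}]\label{f:hoef}
Let $Y$ be a sum of $t$ independent $[0,1]$-valued variables with $\Exp Y=xt$. Then $\Pr[Y\ge\rho t]\le2^{-tD(\rho\|x)}$ for $x\le\rho\le1$.
\end{fact}

\begin{fact}[Talagrand~\cite{Tal95}]\label{f:tal}
For a nonempty family $A$ of subsets of $\Omega$, let $d(X,A)$ be the supremum, over nonnegative $\omega\in\mathbb R^\Omega$ with $\|\omega\|_2=1$, of $\min_{Y\in A}\sum_{v\in X\triangle Y}\omega_v$. Then $\Pr[X_p\in A]\cdot\Pr[d(X_p,A)\ge u]\le e^{-u^2/4}$ for $u\ge0$.
\end{fact}

\begin{fact}[Small-set expansion~\cite{AG76}; see {\cite[Chapter~10]{OD14}}]\label{f:sse}
Fix a distribution on pairs of bits with full support and equal marginals. There is $\xi>0$ such that, if $(U,V)$ consists of any number of independent such pairs, then $\Exp[g(U)g(V)]\le(\Exp g(U))^{1+\xi}$ for every $[0,1]$-valued function $g$.
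\end{fact}

A random function is \emph{$P$-fixed} if it has prescribed values on at most $P$ points and independent uniform values elsewhere.

\begin{fact}[Presampling {\cite[Lemma~1]{CDGS18}}]\label{f:pre}
Let $f$ be a uniformly random function between finite sets, and let $\zeta=\zeta(f)$ be a string of $S$ bits. For every $P$ and $\eta>0$ there are mixtures $f_\zeta$ of $P$-fixed functions with the following property. For any algorithm that is given $\zeta$ and makes $T<P$ queries, the acceptance probabilities with oracle $f$ and with oracle $f_\zeta$ differ by at most $(S+\log(1/\eta))T/P+\eta$.
\end{fact}

\section{Errors from Random Chains}\label{sec:chain}

We first describe the idea. Each part of the error is a row of cells. Some cells are \emph{free} and hold fresh randomness. Every other cell is the oracle's value on the preceding cells of its row. A decoder that knows a prefix of a row can follow the oracle up to the next free cell, but it can cross that cell only by inferring the codeword there. It is stuck if, in every unfinished row, the next cell is free and cannot be inferred. We show that a code of high rate has many positions at which this may happen.

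\subsection{The Distribution}

In this section $t=O(\log n)$, and $\theta=\theta(n)$ satisfies $n^{-1+\Omega(1)}\le\theta\le1-\Omega(1)$. Set
\[ \lambda=\lceil\log^4n\rceil,\qquad \sigma=\lceil\log^3n\rceil,\qquad L=\lfloor n/(t\lambda)\rfloor,\qquad d=\lceil\theta L+(\theta L)^{2/3}\rceil. \]
Let $\Sigma=\bin^\lambda$, and let $\Omega=[t]\times[L]$ be the grid of \emph{cells}. The random oracle supplies, independently for each $n$, a uniform function $f:[t]\times\bigcup_{i=1}^{L-1}\Sigma^i\to\Sigma$.

The distribution $Z^f_\theta$ samples each row $j$ independently, as follows.
\begin{enumerate}
\item Declare cell $1$ free, together with a uniformly random set of $d$ other cells.
\item Choose $z_{j,1}\in\Sigma$ uniformly. For $i\ge2$, set $z_{j,i}=f(j,z_{j,<i})$ if cell $i$ is not free, and choose $z_{j,i}$ uniformly from $\Sigma\setminus\{f(j,z_{j,<i})\}$ if it is free.
\item Fill the remaining bits of the part, fewer than $\lambda$, uniformly.
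\end{enumerate}
Let $X\subseteq\Omega$ be the set of free cells.

\begin{lemma}\label{lem:dist}
For every $f$, the distribution $Z^f_\theta$ is flat, $t$-split, and predictable relative to $f$, and its entropy is at most $(1+o(1))\theta n$. There is a coupling in which $X_\theta\subseteq X$ except with negligible probability.
\end{lemma}
\begin{proof}
Given $f$, the output determines all the choices, and all sequences of choices are equally likely. So the distribution is flat, with entropy at most $t(d+2)(\lambda+\log L)=(1+o(1))\theta n$.

From a prefix of $i-1\ge1$ cells and queries to $f$, we can count the number $d'$ of free cells among $2,\dots,i-1$. Cell $i$ is then free with probability $(d-d')/(L-i+1)$. Its distribution is therefore an explicit mixture of a point mass and the uniform distribution on the other points. This gives the probability of every prefix of bits.

By the Chernoff bound, some row of $X_\theta$ has more than $d$ cells with probability at most $t\exp(-(\theta L)^{1/3}/3)$. In a row with at most $d$ cells, we add cell $1$ and uniformly chosen further cells to obtain the row of $X$. Any other row of $X$ is drawn afresh.
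\end{proof}

\subsection{A Guessing Game}

A \emph{cut} is a set $a\subseteq\Omega$ that consists of the first $a_j$ cells of each row $j$, where $0\le a_j\le L$. Its \emph{frontier} is $\partial a=\{(j,a_j+1):a_j<L\}$. There are $(L+1)^t=2^{O(\log^2n)}$ cuts.

\begin{definition}
An \emph{$(r,K)$-barrier} is a family $\calC$ of cuts other than $\Omega$ such that
\begin{enumerate}
\item $\calC$ is closed under intersection; and
\item for every set $S$ of $r$ rows, $\calC$ has at least $K$ cuts whose frontiers are pairwise disjoint and lie in the rows $S$.
\end{enumerate}
A set $Y\subseteq\Omega$ is \emph{blocked} by $\calC$ if $\partial a\subseteq Y$ for some $a\in\calC$.
\end{definition}

For the rest of the section, fix a constant $\gamma>0$ and an integer $r=r(n)\le t$ with
\begin{equation}\label{eq:r}
R\ge1-r/t+\gamma.
\end{equation}
Let $k=\lceil Rn\rceil$, and let $\beta$ be the minimum of $\Pr[X_\theta\text{ is blocked by }\calC]$ over all $(r,\gamma L/2)$-barriers $\calC$.

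The game is defined by an arbitrary map $\Enc:\bin^k\to\Sigma^\Omega$. Draw a uniform message $x$ and, independently, the set $X$. Let $C=\Enc(x)$. An unbounded player asks queries $(j,u)$ with $u\in\Sigma^i$ and $1\le i<L$. The answer is ``no'' unless row $j$ of $C$ begins with $u$. In that case the answer is ``yes'', and it includes $C_{j,i+1}$ if $(j,i+1)\notin X$. The player wins by outputting $x$.

\begin{lemma}\label{lem:game}
A player that asks $q=2^{O(\log^2n)}$ queries wins with probability at most $1-\beta+\epsilon_1$, where $\epsilon_1$ is negligible and does not depend on $\Enc$ or on the player.
\end{lemma}
\begin{proof}
For a word $w$ in the support of $C$, a cut $a$, and $v\in\partial a$, write
\[ P_w(v\mid a)=\Pr[C_v=w_v\mid C|_a=w|_a]. \]
Say that $v\in\partial a$ is \emph{inferable at $a$} if $P_w(v\mid a')\ge2^{-\sigma}$ for some cut $a'\subseteq a$ with $v\in\partial a'$. Let $\calC_w$ be the family of cuts $a\ne\Omega$ with no inferable frontier cell. It is closed under intersection. Indeed, a cell of $\partial(a\cap b)$ lies in $\partial a$ or in $\partial b$, and if it is inferable at $a\cap b$, then it is inferable at that larger cut.

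\emph{Typical words.} Call $w$ \emph{typical} if
\begin{enumerate}
\item[(i)] $\Pr[C=w]\le2^{\sigma-k}$;
\item[(ii)] $P_w(v\mid a)\ge2^{-\sigma-\lambda}$ for all $a$ and $v\in\partial a$; and
\item[(iii)] $P_w(v\mid a)\ge2^{-\sigma}P_w(v\mid a')$ for all $a'\subseteq a$ and $v\in\partial a\cap\partial a'$.
\end{enumerate}
If (i) fails, then $w$ has more than $2^\sigma$ preimages, and given $C=w$ the player wins with probability at most $2^{-\sigma}$. For the other conditions, note that any distributions $\mu,\mu'$ satisfy $\Pr_{u\sim\mu}[\mu(u)<2^{-\sigma}\mu'(u)]\le2^{-\sigma}$. Apply this conditionally on $C|_a$, with $\mu$ the conditional law of $C_v$, and with $\mu'$ either uniform or the law of $C_v$ given $C|_{a'}$. By a union bound, (ii) or (iii) fails with probability at most $2t(L+1)^{2t}2^{-\sigma}$, which is negligible.

\emph{A typical word gives a barrier.} Let $w$ be typical, and put $I(a)=-\log\Pr[C|_a=w|_a]$. Adding a frontier cell to $a$ increases $I$ by at most $\lambda+\sigma$, by (ii). If the cell is inferable, the increase is at most $2\sigma$, by (iii).

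Given a set $S$ of $r$ rows, start from the cut that consists of all the other rows, and repeat the following until $\Omega$ is reached. If some frontier cell is inferable, add it. Otherwise, record the current cut and add its whole frontier. The recorded cuts belong to $\calC_w$, and their frontiers are disjoint and lie in the rows $S$. Their number $K\le L$ satisfies
\[ Rn-\sigma\le I(\Omega)\le(t-r)L(\lambda+\sigma)+2\sigma tL+Kt(\lambda+\sigma). \]
Dividing by $tL\lambda=(1-o(1))n$ gives $R\le1-r/t+K/L+o(1)$. By~\eqref{eq:r}, $K\ge\gamma L/2$, so $\calC_w$ is an $(r,\gamma L/2)$-barrier. Since $X$ is independent of $C$, Lemma~\ref{lem:dist} shows that the probability that $C$ is typical and $X$ is not blocked by $\calC_C$ is at most $1-\beta$ plus a negligible term.

\emph{A blocked player loses.} Fix the player's coins, a cut $a\ne\Omega$, and a value of $X$ that contains $\partial a$. Consider a modified run in which a query $(j,u)$ is answered truthfully if $u$ has at most $a_j$ cells, and by ``no'' otherwise. Since $\partial a\subseteq X$, no answer reveals a cell outside $a$. So the modified run, including its output $\hat x$, is a function of $C|_a$.

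Each query with more than $a_j$ cells proposes a value for the frontier cell $(j,a_j+1)$. The word $\Enc(\hat x)$ proposes a value for the first cell of $\partial a$. If the player wins the real run, then one of these at most $q+1$ proposals is correct, because otherwise the two runs coincide and $\Enc(\hat x)\ne C$. If moreover $a\in\calC_C$, the correct proposal has probability less than $2^{-\sigma}$ given $C|_a$. Therefore
\[ \Pr[a\in\calC_C\text{ and the player wins}]\le(q+1)2^{-\sigma}. \]
Summing over $a$, the probability that $X$ is blocked by $\calC_C$ and the player wins is at most $(L+1)^t(q+1)2^{-\sigma}$, which is negligible. The three cases together give the lemma.
\end{proof}

\subsection{From Decoders to Players}

\begin{proposition}\label{prop:reduce}
Assume~\eqref{eq:r}. With probability $1$ over the oracle, every scheme of rate at least $R$, with an arbitrary encoder and a polynomial-size oracle decoder, has error probability at least $\beta-n^{-\omega(1)}$ on $Z^f_\theta$. The scheme may depend on the oracle.
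\end{proposition}
\begin{proof}
Fix the oracle outside the function $f$ for length $n$, and let $s=\lceil n^{\log n}\rceil$. By discarding messages, we may assume that they have length $k$. For each $f$, choose a map $\Enc_f$ and a circuit $\Dec_f$ of size at most $s$ that maximize the probability of decoding a uniform message correctly. Call $f$ \emph{bad} if this probability exceeds $1-\beta+\epsilon_1+s^{-1/2}$, where $\epsilon_1$ comes from Lemma~\ref{lem:game} with $q=2s$. Let $\pi$ be the probability that $f$ is bad. We compare two experiments.

\emph{Experiment 1.} Draw $f$ and $x$. Draw $z$ as in $Z^f_\theta$, except that free cells are uniform on all of $\Sigma$. Accept if $f$ is bad and $\Dec_f(\Enc_f(x)+z)=x$. The change to the free cells has statistical distance at most $tL2^{-\lambda}$. So the acceptance probability is at least $\pi(1-\beta+\epsilon_1+s^{-1/2})-tL2^{-\lambda}$.

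\emph{Experiment 2.} Proceed in the same way, but draw the cells $z_{j,1}$ first, and then give the oracle fresh uniform values at all points $(j,u)$ with $u_1=z_{j,1}$. The sampler and the decoder both use the modified oracle. The pair $(\Enc_f,\Dec_f)$ and badness still refer to the original $f$.

For fixed $x$, let $\zeta(f)$ consist of the circuit $\Dec_f$, the word $\Enc_f(x)$, and one bit that says whether $f$ is bad. It has at most $s^2$ bits. Each experiment can be run from $\zeta(f)$ with at most $2s$ queries. By Fact~\ref{f:pre} with $P=s^4$ and $\eta=1/s$, replacing $f$ by $f_\zeta$ changes each acceptance probability by $O(1/s)$. With a $P$-fixed oracle, the experiments are identically distributed unless some prescribed point $(j,u)$ has $u_1=z_{j,1}$. This has probability at most $P2^{-\lambda}\le1/s$. Hence the two original experiments differ by $O(1/s)$.

Now fix $f$ in Experiment 2, and let $C$ be the restriction of $\Enc_f(x)$ to the cells. Each cell of $z$ is free or is a fresh oracle value at a new point. So $z$, and with it the received word $y$, is uniform and independent of $(x,X)$. Given $(x,X,y)$, the fresh oracle values are uniform, subject to the value at $(j,z_{j,\le i})$ being $z_{j,i+1}$ whenever $(j,i+1)\notin X$.

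A player can therefore simulate the decoder exactly. It draws $y$ uniformly and runs $\Dec_f(y)$. On a query $(j,u)$ with $u\in\Sigma^i$, it asks $(j,u_1+y_{j,1})$ and $(j,u+y_{j,\le i})$. If the first answer is ``no'', it returns $f(j,u)$. If the second answer includes $C_{j,i+1}$, it returns $y_{j,i+1}+C_{j,i+1}$. Otherwise it returns a uniform value, consistently on repeated queries. By Lemma~\ref{lem:game}, Experiment 2 accepts with probability at most $\pi(1-\beta+\epsilon_1)$.

Comparing the bounds gives $\pi s^{-1/2}=O(1/s)$, so $\pi=O(s^{-1/2})$. This is summable over $n$. By the Borel--Cantelli lemma, almost surely only finitely many lengths have a bad $f$.
\end{proof}

\section{Errors with Few Parts}\label{sec:few}

It remains to bound $\beta$ from below. In Theorems~\ref{thm:few} and~\ref{thm:neg}, the conclusion holds with probability $1$ over a random oracle, and a \emph{scheme} has an arbitrary encoder and a polynomial-size oracle decoder.

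\subsection{Blocking with One Set of Rows}

An $(r,K)$-barrier has $K$ disjoint frontiers of size at most $r$. Hence
\begin{equation}\label{eq:simple}
\beta\ge1-\exp(-\theta^r\gamma L/2).
\end{equation}

\begin{theorem}\label{thm:few}
Suppose that either
\begin{enumerate}
\item $m=n^\alpha$, $t$ is constant, and $R>1-\lceil\alpha/(1-\alpha)\rceil/t$; or
\item $m=hn$ and $t=o(\log n)$.
\end{enumerate}
Relative to a random oracle, there is a flat, predictable, $t$-split distribution of entropy at most $m$ on which every scheme of rate at least $R$ has error probability $1-o(1)$.
\end{theorem}
\begin{proof}
In the first case, take $\theta=n^{\alpha-1}/2$, $r=\min\{t,\lceil\alpha/(1-\alpha)\rceil\}$, and $\gamma=R-1+r/t>0$. Since $r<1/(1-\alpha)$, we have $\theta^rL=n^{\Omega(1)}$. In the second case, take $\theta=h/2$, $r=t$, and $\gamma=R$, so that $\theta^rL=n^{1-o(1)}$. Apply Lemma~\ref{lem:dist}, Proposition~\ref{prop:reduce}, and~\eqref{eq:simple}.
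\end{proof}

\subsection{Blocking with All Sets of Rows}

For $t\sim c\log n$, the bound~\eqref{eq:simple} is not tight. We need to replace $\theta^r$ by roughly $\Pr[\Bin(t,\theta)\ge r]$, which is larger by a power of $n$. So we must use all $\binom tr$ sets of rows, although the code controls how their cuts overlap.

The plan is as follows. If $X_\theta$ has a noticeable chance of not being blocked, we find a fixed, finely spaced chain of cuts. After slightly lowering the density and deleting some cells, each cut of the chain can be passed with probability $1/2$, using only the cells inside it. This makes the past independent of the next step, so the chances of being blocked at the various steps add up. The first lemma bounds the chance at one step.

\begin{lemma}\label{lem:one}
Let $\calS$ be a family of subsets of $[t]$. For each $S\in\calS$, let $F_S\subseteq\Omega$ lie in the rows $S$ and have at most one cell in each row. Let $T\subseteq[t]$ contain each row independently with probability $p$. Then
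\[ \Pr[F_S\subseteq X_p\text{ for some }S\in\calS]\ge\Pr[T\in\calS]. \]
\end{lemma}
\begin{proof}
Take $T$ independent of $X_p$. Let $A_j$ be the event that some $S\in\calS$ has $S\cap[j]=T\cap[j]$ and has all cells of $F_S$ in rows greater than $j$ inside $X_p$. The two sides are $\Pr[A_0]$ and $\Pr[A_t]$, so it suffices to show that $\Pr[A_{j-1}]\ge\Pr[A_j]$.

Condition on $T\cap[j-1]$ and on the rows of $X_p$ greater than $j$. Consider the sets $S\in\calS$ that agree with $T$ on $[j-1]$ and whose cells in rows greater than $j$ lie in $X_p$. If there is none, both events fail. If one of them omits $j$, then $A_{j-1}$ holds. Otherwise $A_j$ has probability $p$, and $A_{j-1}$ has probability at least $p$.
\end{proof}

The next lemma raises a very small probability to a constant.

\begin{lemma}\label{lem:boost}
For $0<p<\theta<1$ there is a constant $\kappa$ with the following property. Let $\calF$ be a family of nonempty subsets of $\Omega$ of size at most $t$, and let $\Lambda\ge2$. Suppose that $X_\theta$ contains no member of $\calF$ with probability at least $2^{-\Lambda}$. Then there is $Q\subseteq\Omega$ with $|Q|\le(t\Lambda)^\kappa$ such that $X_p\setminus Q$ contains no member of $\calF$ with probability at least $1/2$.
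\end{lemma}
\begin{proof}
Let $\nu=\lceil4t(\Lambda+2)\rceil$ and $J=4\nu$. Draw $X_\theta$, and form $Y_1,\dots,Y_J$ from it independently, each by keeping every element with probability $p/\theta$. Each $Y_i$ is distributed as $X_p$. Fact~\ref{f:sse} applies to each pair $(Y_i,Y_{i'})$ with $i\ne i'$, with $\xi$ depending only on $p$ and $\theta$. Put $M=t(12tJ^2)^{1/\xi}$, which is at most $(t\Lambda)^\kappa$ for a suitable $\kappa$. Suppose that no set $Q$ of size at most $M$ works.

A \emph{rule} $W$ maps each $Y\subseteq\Omega$ either to $\emptyset$ or to a member of $\calF$ contained in $Y$, and satisfies $\Pr[W(X_p)\ne\emptyset]\ge1/2$. For any distribution $\mu$ on $\Omega$, the set $Q=\{v:\mu(v)>1/M\}$ has size at most $M$. By our supposition, some rule always avoids $Q$. That rule satisfies $\sum_v\mu(v)\Pr[v\in W(X_p)]\le t/M$. By the minimax theorem, there is a random rule $W$ with $\Pr[v\in W(X_p)]\le t/M$ for every $v$.

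Let $g_v(Y)=\Pr_W[v\in W(Y)]$, so that $\Exp g_v(X_p)\le t/M$ and $\sum_v\Exp g_v(X_p)\le t$. Apply independent copies of the rule to $Y_1,\dots,Y_J$, and call the results $W_1,\dots,W_J$. For $i\ne i'$,
\[ \Pr[W_i\cap W_{i'}\ne\emptyset]\le\sum_v\Exp[g_v(Y_i)g_v(Y_{i'})]\le\sum_v(\Exp g_v(X_p))^{1+\xi}\le t(t/M)^\xi=\frac1{12J^2}. \]
The number of nonempty $W_i$ has mean at least $J/2$ and is at most $J$, so it is at least $\nu$ with probability at least $1/3$. Hence, with probability at least $1/3-1/12=1/4$, the set $X_\theta$ contains $\nu$ disjoint members of $\calF$.

Let $A$ be the family of sets that contain no member of $\calF$. If $X_\theta$ contains $\nu$ disjoint members, then every set in $A$ misses at least $\nu$ cells of their union, which has size at most $t\nu$. Uniform weights on this union give $d(X_\theta,A)\ge\sqrt{\nu/t}$. Fact~\ref{f:tal} now yields $2^{-\Lambda-2}\le e^{-\nu/(4t)}\le e^{-\Lambda-2}$, a contradiction.
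\end{proof}

Given a barrier $\calC$ and a cut $b$, let
\[ \calF_b=\{\partial a\cap b : a\in\calC,\ b\not\subseteq a\}. \]
The members of $\calF_b$ are nonempty and have size at most $t$. Say that $b$ is \emph{passable} for $Y$ if $Y$ contains no member of $\calF_b$. This depends only on $Y\cap b$.

\begin{lemma}\label{lem:path}
If $Y$ is not blocked by $\calC$, then there is a chain of cuts from $\emptyset$ to $\Omega$, growing by one cell at a time, all of which are passable for $Y$.
\end{lemma}
\begin{proof}
The empty cut is passable. Suppose that $b\ne\Omega$ is passable, but $b\cup\{v\}$ is not passable for any $v\in\partial b$. Let $a^v\in\calC$ witness this. We have $b\subseteq a^v$, since otherwise $a^v$ would show that $b$ is not passable. Hence $v\notin a^v$, so $v\in\partial a^v$ and $v\in Y$. The intersection of the cuts $a^v$ contains $b$ and misses $\partial b$, so it equals $b$. Thus $b\in\calC$ and $\partial b\subseteq Y$, which means that $Y$ is blocked.
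\end{proof}

\begin{proposition}\label{prop:block}
Fix constants $0<p<\theta<1$ and $\gamma>0$, and let $t=O(\log L)$. For large $L$, every $(r,\gamma L)$-barrier $\calC$ satisfies
\[ \Pr[X_\theta\text{ is blocked by }\calC]\ge\min\left\{1-\frac1L,\ \frac{L\cdot\Pr[\Bin(t,p)\ge r]}{(\log L)^{O(1)}}\right\}, \]
where the implied constant does not depend on $r$ or $\calC$.
\end{proposition}
\begin{proof}
Assume that $X_\theta$ is unblocked with probability more than $1/L$.

\emph{Choosing the chain.} Let $\Lambda=\log(L(L+1)^t)=O(\log^2L)$. Call a cut \emph{rare} if it is passable for $X_\theta$ with probability less than $2^{-\Lambda}$. The probability that some rare cut is passable is at most $1/L$. So there is an unblocked set for which no rare cut is passable. Lemma~\ref{lem:path}, applied to this set, gives a chain from $\emptyset$ to $\Omega$ that contains no rare cut. We fix this chain.

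Let $M=(t\Lambda)^\kappa$, with $\kappa$ from Lemma~\ref{lem:boost}, and let $G=\lceil4tM/\gamma\rceil=(\log L)^{O(1)}$. Choose cuts $\emptyset=b^0\subset b^1\subset\dots\subset b^K=\Omega$ on the chain with $|b^{i+1}\setminus b^i|\le G$ and $K=\lceil tL/G\rceil\le\gamma L/(2M)$. Apply Lemma~\ref{lem:boost} to $\calF_{b^i}$ for each $i<K$, and let $Q$ be the union of the resulting sets. Then $|Q|\le\gamma L/2$. Put $Y=X_p\setminus Q$. For each $i<K$, the event $A_i$ that $b^i$ is passable for $Y$ has probability at least $1/2$.

\emph{Adding up the steps.} Every $a\in\calC$ has a unique \emph{index} $i<K$ with $b^i\subseteq a$ and $b^{i+1}\not\subseteq a$. Let $B_i$ be the event that $\partial a\subseteq Y$ for some $a\in\calC$ of index $i$. It depends only on cells outside $b^i$, so it is independent of $A_i$. If $B_i$ holds, then $A_{i'}$ fails for every $i'>i$, because $\partial a\cap b^{i'}\in\calF_{b^{i'}}$. So the events $A_i\cap B_i$ are disjoint, and
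\begin{equation}\label{eq:sum}
\Pr[X_\theta\text{ is blocked}]\ge\Pr[X_p\text{ is blocked}]\ge\sum_i\Pr[A_i\cap B_i]\ge\frac12\sum_i\Pr[B_i].
\end{equation}

\emph{Counting.} Let $\calS_i$ be the family of sets $S\subseteq[t]$ for which some $a\in\calC$ of index $i$ has a frontier that lies in the rows $S$ and avoids $Q$. By Lemma~\ref{lem:one}, $\Pr[B_i]\ge\Pr[T\in\calS_i]$.

Take any $S$ with $|S|\ge r$. The barrier has $\gamma L$ disjoint frontiers in the rows $S$, and at least $\gamma L/2$ of them avoid $Q$. The frontier of a cut of index $i$ meets $b^{i+1}\setminus b^i$, so at most $G$ of these cuts share an index. Thus $S\in\calS_i$ for at least $\gamma L/(2G)$ values of $i$. It follows that
\[ \sum_i\Pr[B_i]\ge\frac{\gamma L}{2G}\Pr[|T|\ge r], \]
and~\eqref{eq:sum} completes the proof.
\end{proof}

We can now prove the main negative result. Write
\[ E=c\,D_+(1-R\|h)-1. \]

\begin{theorem}\label{thm:neg}
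Let $t\sim c\log n$, and fix $\delta>0$. Relative to a random oracle, there is a flat, predictable, $t$-split distribution of entropy at most $hn$ on which every scheme of rate at least $R$ has error probability $1-o(1)$ if $E<0$, and at least $n^{-E-\delta}$ if $E\ge0$.
\end{theorem}
\begin{proof}
By continuity, we can choose constants $0<p<\theta<h$ and $0<\gamma<R$ such that $E'=c\,D_+(1-R+\gamma\|p)-1$ is less than $E+\delta$, and is negative if $E$ is. Let $r=\lceil(1-R+\gamma)t\rceil$, so that~\eqref{eq:r} holds. By Lemma~\ref{lem:dist}, $Z^f_\theta$ has the required properties.

The standard estimate for binomial tails gives $\Pr[\Bin(t,p)\ge r]=2^{-tD_+(1-R+\gamma\|p)-o(t)}$. Also $L=n^{1-o(1)}$. So Proposition~\ref{prop:block}, with $\gamma/2$ in place of $\gamma$, gives $\beta\ge\min\{1-1/L,\ n^{-E'-o(1)}\}$. The theorem follows from Proposition~\ref{prop:reduce}.
\end{proof}

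\section{Positive Results}\label{sec:pos}

The decoders in this section use the predictor only as a subroutine. The results therefore hold without an oracle and also relative to every oracle. Flatness is not needed.

\subsection{Column Codes}

Let $Z$ be predictable and $t$-split, with $t=O(\log n)$ and entropy at most $m$. We now use short cells of $\ell=\lceil\kappa\log n/t\rceil$ bits, where $\kappa$ is a large constant. Each part has $L=\lfloor n/(t\ell)\rfloor$ cells. Column $i$ consists of the $i$th cells of all the parts, and has $t\ell=\Theta(\log n)$ bits.

Let $P_{j,i}$ be the distribution of cell $(j,i)$ given the earlier cells of part $j$. The \emph{load} of column $i$ is
\[ Y_i=\sum_{j=1}^t\min\Big\{1,\ \frac1\ell\log\frac1{P_{j,i}(z_{j,i})}\Big\}. \]
For $z\sim Z$, this is a sum of $t$ independent $[0,1]$-valued terms. Put $h_i=\Exp Y_i/t$. The chain rule for entropy gives $t\ell\sum_ih_i\le m$, so
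\begin{equation}\label{eq:avg}
\frac1L\sum_ih_i\le(1+o(1))\frac mn.
\end{equation}

\begin{lemma}\label{lem:col}
Fix $\eta,A>0$, and let $\kappa$ be sufficiently large. For any $y_1,\dots,y_L\in[0,t]$, there is an efficient linear code of rate at least $1-\frac1{tL}\sum_iy_i-\eta$ whose error probability on $Z$ is at most $\sum_i\Pr[Y_i>y_i]+n^{-A}$.
\end{lemma}
\begin{proof}
Let $k_i=\lceil\ell y_i\rceil$ and $\Delta=\lceil(A+1)\log n\rceil$. Choose a uniform binary matrix $H_i$ with $k_i+t+\Delta$ rows and $t\ell$ columns. The code consists of the words whose $i$th column lies in the kernel of $H_i$ for every $i$, and whose bits outside the cells are zero. Its rate is at least
\[ 1-\frac1{tL}\sum_iy_i-\frac{t+\Delta+1}{\kappa\log n}-o(1), \]
which is as claimed for large $\kappa$.

The received word gives the syndrome of each column of $z$, and the decoder recovers these columns in order. Given the earlier ones, it calls $u\in(\bin^\ell)^t$ a \emph{candidate} for column $i$ if
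\[ \prod_j\max\{2^{-\ell},P_{j,i}(u_j)\}\ge2^{-k_i}. \]
These products sum to at most $2^t$ over all $u$, so there are at most $2^{k_i+t}$ candidates. The true column is a candidate if $Y_i\le y_i$. Using the predictor, the decoder examines all $2^{t\ell}=n^{O(1)}$ values of $u$ and takes the unique candidate with the right syndrome. It fails if there is no such unique candidate. Finally, it subtracts the error and finds the message by linear algebra.

For fixed $z$, the candidates computed from the true earlier columns do not depend on the matrices. So a wrong candidate for column $i$ has the right syndrome with probability at most $2^{-\Delta}$. The failure probability, averaged over the matrices, is at most $\sum_i\Pr[Y_i>y_i]+L2^{-\Delta}$, and it does not depend on the message. We fix matrices that attain this bound.
\end{proof}

\subsection{Choosing the Redundancy}

\begin{theorem}\label{thm:pos}
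Let $t\sim c\log n$ and $E>0$, and fix $\delta>0$. For every predictable $t$-split distribution of entropy at most $hn$, there is an efficient linear code of rate at least $R$ with error probability at most $n^{-E+\delta}$.
\end{theorem}
\begin{proof}
We may assume that $\delta<E$. Let $\tau=D(1-R\|h)-\delta/(2c)>0$, and for $x\in[0,1]$ define
\[ \varphi(x)=\max\{\rho\in[0,1]:D(\rho\|x)\le\tau\}. \]
Since $D$ is jointly convex, $\varphi$ is concave, and hence continuous at $h$. Since $\varphi(1)=1$ is its maximum, it is nondecreasing. Also $\varphi(h)<1-R$, because $1-R>h$ and $D(1-R\|h)>\tau$.

Take $y_i=t\varphi(h_i)$. By Jensen's inequality and~\eqref{eq:avg}, $\frac1{tL}\sum_iy_i\le\varphi(h)+o(1)$. So Lemma~\ref{lem:col} gives rate at least $R$ when $\eta$ is small. By Fact~\ref{f:hoef}, $\Pr[Y_i\ge\rho t]\le2^{-t\tau}$ for every $\rho>\varphi(h_i)$, and so $\Pr[Y_i>y_i]\le2^{-t\tau}$. With $A=E$, the error probability is at most $n2^{-t\tau}+n^{-E}\le n^{-E+\delta/2+o(1)}$.
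\end{proof}

\begin{theorem}\label{thm:poslow}
Let $t$ be constant, $r=\lceil\alpha/(1-\alpha)\rceil$, and $R<1-r/t$. For every predictable $t$-split distribution of entropy at most $n^\alpha$, there is an efficient linear code of rate at least $R$ with error probability $O(1/\log n)$.
\end{theorem}
\begin{proof}
Let $\eta=(1-r/t-R)/3$. By~\eqref{eq:avg}, at most $\eta L$ columns have $h_i>2n^{\alpha-1}/\eta$. Take $y_i=t$ for these columns, and $y_i=r+\eta t$ for the others. Lemma~\ref{lem:col} with $A=1$ gives rate at least $1-r/t-3\eta=R$.

A column of the first kind never exceeds its threshold. In a column of the second kind, $Y_i>y_i$ requires at least $r+1$ terms of the load to exceed $\eta$. By Markov's inequality, each does so with probability $O(n^{\alpha-1})$. The terms are independent and $(r+1)(1-\alpha)\ge1$, so $\Pr[Y_i>y_i]=O(1/n)$. There are $O(n/\log n)$ columns.
\end{proof}

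\begin{corollary}\label{cor:cap}
The black-box capacities are as listed in Table~\ref{tb:result}.
\end{corollary}
\begin{proof}
The first two rows follow from Theorems~\ref{thm:few} and~\ref{thm:poslow}. For the third, $D(\rho\|h)$ is strictly increasing on $[h,1]$. So by~\eqref{eq:cap}, $E>0$ when $R<R^*(h,c)$, and $E<0$ when $R>R^*(h,c)$. Theorems~\ref{thm:neg} and~\ref{thm:pos} apply.

For the last row, let $t=\omega(\log n)$ and $R<1-h$. Choose $R'>R$ and $h'>h$ with $R'<1-h'$, and then $c$ with $c\,D(1-R'\|h')>1$. Concatenate the parts into $t'=\lceil c\log n\rceil$ groups of $\lfloor t/t'\rfloor$ parts each, and set the codeword to zero on the $o(n)$ remaining bits. The groups are independent and predictable, so Theorem~\ref{thm:pos} with $(R',h')$ gives overall rate at least $R$. No rate above $1-h$ is possible, as the error that is uniform on $\lfloor hn\rfloor$ fixed positions shows.
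\end{proof}

\section{Conclusions}

A predictor is enough for optimal compression. For black-box error correction, the number of independent parts matters as well, and for linear entropy the transition from rate zero to the Shannon rate takes place at $t=\Theta(\log n)$. In the ranges we considered, no code can guarantee a better rate than a linear code that protects each column separately. We close with two questions.

\paragraph{Removing the oracle.}
The decoder must be able to evaluate the function that defines our errors, so we cannot simply replace it by a pseudorandom function with a secret key. It is open whether the same negative results follow from a standard assumption.

\paragraph{Faster decoding.}
Our decoder searches through all the values of a column. Can $R^*(h,c)$ be approached in time that is polynomial in both $n$ and the inverse of the gap?

\begin{thebibliography}{99}

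\bibitem{AG76} R.~Ahlswede and P.~G\'acs. Spreading of sets in product spaces and hypercontraction of the Markov operator. \emph{Ann. Probab.}, 4(6), 1976.

\bibitem{BZ20} B.~Bauwens and M.~Zimand. Universal codes in the shared-randomness model for channels with general distortion capabilities. arXiv:2007.02330, 2020.

\bibitem{CDGS18} S.~Coretti, Y.~Dodis, S.~Guo, and J.~Steinberger. Random oracles and non-uniformity. In \emph{EUROCRYPT}, 2018.

\bibitem{Fal67} D.~D. Falconer. \emph{A hybrid sequential and algebraic decoding scheme}. PhD thesis, MIT, 1967.

\bibitem{GNS19} V.~Guruswami, P.~Nakkiran, and M.~Sudan. Algorithmic polarization for hidden Markov models. In \emph{ITCS}, 2019. arXiv:1810.01969.

\bibitem{Hoe63} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58, 1963.

\bibitem{JB67} I.~M. Jacobs and E.~R. Berlekamp. A lower bound to the distribution of computation for sequential decoding. \emph{IEEE Trans. Inform. Theory}, 13(2), 1967.

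\bibitem{LWZ20} S.~Lovett, K.~Wu, and J.~Zhang. Decision list compression by mild random restrictions. In \emph{STOC}, 2020. arXiv:1909.10658.

\bibitem{MMP26} N.~Mazor, A.~Morgan, and R.~Pass. Language modeling is monotone compression. arXiv:2610.11031, 2026.

\bibitem{MRR26} J.~J. Meyer, J.~Rizzo, A.~Raza, L.~Leone, S.~Jerbi, and J.~Eisert. The computational two-way quantum capacity. arXiv:2601.15393, 2026.

\bibitem{OD14} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem{Tal95} M.~Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. \emph{Publ. Math. IH\'ES}, 81, 1995.

\bibitem{Unr07} D.~Unruh. Random oracles and auxiliary input. In \emph{CRYPTO}, 2007.

\bibitem{Wee04} H.~Wee. On pseudoentropy versus compressibility. In \emph{CCC}, 2004.

\bibitem{Yas15} K.~Yasunaga. Error correction by structural simplicity: Correcting samplable additive errors. arXiv:1506.03171, 2015.

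\end{thebibliography}

\end{document}
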